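# On the complexity of the Aubin property for a finite union of convex polyhedra

Claude

*Autonomous unpublished manuscript*

2020 *Mathematics Subject Classification.* 49J53, 90C31, 90C60.

*Key words and phrases.* limiting normal cone, Aubin property, union of convex polyhedra, computational complexity.

**Abstract**

The paper determines the complexity of deciding the Aubin property of a multifunction whose graph is a union of $N$ convex polyhedra, given by rational inequalities in $k$ parameters and $l$ decision variables. The problem is coNP-complete already for three parameters and the union of one polyhedral cone with one halfspace. It is solvable in polynomial time if $N=1$, if $N$ is bounded and $k\le2$, if $N$ and $l$ are bounded, or if $k$ and $l$ are bounded. Under every other combination of upper bounds on $N,k,l$ it is coNP-complete. Assuming the Exponential Time Hypothesis, the exponents of our algorithms are optimal up to constant factors. For fixed $k$, two neighbouring stability properties, one stronger and one weaker, are decidable in polynomial time for arbitrary $N$. We also show that, unless P = NP, the limiting normal cone to a union of two polyhedral cones cannot be listed in output-polynomial time. The results are applied to probabilistic constraints with discrete distributions.

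# 1 Introduction

The Mordukhovich criterion reduces the Aubin property of a closed-graph multifunction to a condition on one limiting normal cone [19, Theorem 9.40]. If the graph is a finite union of convex polyhedra, this cone is a finite object, and the criterion becomes a finite test. Such graphs arise from disjunctive constraints, affine variational inequalities and probabilistic constraints with discrete distributions.

In [12], Henrion and Outrata expressed the normal cone in terms of the inequalities describing the polyhedra. For two cones they also gave an algorithm. They observed that their basic formula soon becomes expensive, and they reduced the number of index sets to be inspected. Adam, Červinka and Pištěk [1] later gave a formula based on stratifications. The difficulty of computing limiting normals has also motivated other stationarity concepts, see [8]. These results leave open whether the expense is due to the formulae or to the stability problem itself.

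Some negative results are known when the number of convex pieces is large. By the theorem of Dontchev and Rockafellar [7], the solution map of a linear complementarity problem has the Aubin property at the origin exactly when the matrix is a P-matrix. Recognizing such matrices is coNP-complete [6]. Here, however, the graph consists of exponentially many pieces and the number of parameters is unbounded. Tian and So [20] proved that stationarity of piecewise affine functions is hard to test. In contrast, a linear function is minimized over an explicit union of $N$ polyhedra by solving $N$ linear programs. One might therefore expect stability to be easy to decide when there are few pieces and few parameters.

Our main result shows that this is false: **deciding the Aubin property is coNP-complete for two convex pieces and three parameters.** One piece may be a halfspace. With one piece, or with two parameters and any fixed number of pieces, the problem is solvable in polynomial time. More generally, we obtain the following picture, in which $L$ is the length of the input.

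| pieces $N$ | parameters $k$ | decision variables $l$ | complexity |
|---|---|---|---|
| $1$ | arbitrary | arbitrary | $L^{O(1)}$ |
| bounded | $\le2$ | arbitrary | $L^{O(N)}$ |
| bounded | arbitrary | bounded | $L^{O(N+l)}$ |
| arbitrary | bounded | bounded | $L^{O(k+l)}$ |
| $2$ | $3$ | arbitrary | coNP-complete |
| arbitrary | $1$ | arbitrary | coNP-complete |
| arbitrary | arbitrary | $1$ | coNP-complete |

These cases cover all combinations of upper bounds on $N,k,l$. The lower bounds are worst-case statements about the Aubin property itself, so they apply to every characterization of it. The difficulty is also specific to this property. For fixed $k$, the existence of a single-valued Lipschitz localization, which is stronger, and Lipschitz lower semicontinuity, which is weaker, can both be decided in polynomial time.

The main construction uses a polyhedron with few inequalities whose low-dimensional projection has exponentially many faces. Such polyhedra go back to Murty [17] and Goldfarb [9]. Our version uses repeated folding, as in Ben-Tal and Nemirovski [2], with the weights of Yarotsky's sawtooth approximation [21]. That very few nonconvex directions can cause NP-hardness was shown for quadratic programs by Pardalos and Vavasis [18]. The new point is that the limiting normal cone forces all folding inequalities to be tight, while a single halfspace selects the faces that correspond to the solutions of a Boolean formula.

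Section 2 fixes the setting and rewrites the Mordukhovich criterion in terms of projections. Section 3 contains the algorithms. The hardness result for two cones is proved in Section 4, and Section 5 deals with listing the whole normal cone. Section 6 completes the classification and shows that the exponents are sharp under the Exponential Time Hypothesis. Section 7 treats the probabilistic constraint considered in [12].

# 2 Preliminaries

We consider multifunctions $\Gamma:\mathbb R^k\rightrightarrows\mathbb R^l$, $k,l\ge1$, of the form

$$\Gamma(p)=\bigcup_{i=1}^N\{y\in\mathbb R^l\mid A^ip+B^iy\le b^i\}$$

together with a point $(\bar p,\bar y)\in\operatorname{gph}\Gamma$. All data are rational, and $L$ denotes their total binary length. Running times refer to the Turing model. We use freely that linear programs are solvable in polynomial time. In a homogeneous system, a strict inequality $\langle c,x\rangle>0$ may be replaced by $\langle c,x\rangle\ge1$ when testing feasibility.

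Recall that $\Gamma$ has the *Aubin property* around $(\bar p,\bar y)$ if there are neighbourhoods $U$ of $\bar p$ and $V$ of $\bar y$, and a constant $\kappa$, such that

$$d(y,\Gamma(p'))\le\kappa\|p-p'\|\qquad\forall p,p'\in U\quad\forall y\in\Gamma(p)\cap V.$$

We call the problem of deciding this property AUBIN.

Discard the polyhedra that do not contain $(\bar p,\bar y)$ and the inequalities that are inactive there, and translate the point to the origin. Near the origin, the graph then coincides with

$$\Lambda=\bigcup_{i=1}^N\Lambda_i,\qquad\Lambda_i=\{(p,y)\mid A^ip+B^iy\le0\}.$$

This takes polynomial time and does not increase $N$. We assume this conic form from now on and denote the total number of inequalities by $m$.

Write $K^*$ for the negative polar of a cone $K$, and put $\mathbb I(x):=\{i\mid x\in\Lambda_i\}$. The Fréchet and limiting normal cones satisfy (see [12, (1) and (26)])

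$$\hat N_\Lambda(x)=\bigcap_{i\in\mathbb I(x)}(\Lambda_i^*\cap x^\perp),\qquad N_\Lambda(0)=\bigcup_{x\in\Lambda}\hat N_\Lambda(x).\tag{1}$$

For $i\in\mathbb I(x)$, the cone $\Lambda_i^*\cap x^\perp$ is generated by the rows of $(A^i,B^i)$ that are active at $x$.

The Mordukhovich criterion states that $\Gamma$ has the Aubin property around the origin if and only if the cone

$$D:=\{p^*\in\mathbb R^k\mid(p^*,0)\in N_\Lambda(0)\}$$

equals $\{0\}$. Let $\Pi_i$ be the projection of $\Lambda_i$ onto the parameter space. Since $(p^*,0)\in\Lambda_i^*$ is equivalent to $p^*\in\Pi_i^*$, formula (1) gives

$$D=\bigcup_{(p,y)\in\Lambda}\ \bigcap_{i\in\mathbb I(p,y)}(\Pi_i^*\cap p^\perp).\tag{2}$$

All our hardness proofs for AUBIN use the following special case.

**Lemma 2.1** *Suppose that $\Pi_2=\dots=\Pi_N=\mathbb R^k$, and put $E:=\Lambda_1\setminus(\Lambda_2\cup\dots\cup\Lambda_N)$. Then*

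$$D=\{0\}\cup\bigcup_{(p,y)\in E}\hat N_{\Pi_1}(p).$$

*In particular, the Aubin property fails if and only if some $(p,y)\in E$ satisfies $p\in\operatorname{bd}\Pi_1$.*

**Proof.** For $i\ge2$ we have $\Pi_i^*=\{0\}$, so points of $\Lambda_i$ contribute only zero to (2). A point $(p,y)\in E$ contributes $\Pi_1^*\cap p^\perp=\hat N_{\Pi_1}(p)$. This cone is nontrivial exactly when $p$ is a boundary point of $\Pi_1$. ■

# 3 Tractable Cases

## 3.1 One Cone or Fixed Dimension

**Proposition 3.1** *AUBIN belongs to coNP. It can be solved in time $L^{O(k+l)}$, and in polynomial time if $N=1$.*

**Proof.** Associate with $x\in\mathbb R^{k+l}$ the vector of signs of the $m$ linear forms describing the cones. This sign vector determines $\mathbb I(x)$ and the active rows, and hence $\hat N_\Lambda(x)$.

One linear program decides whether a given sign vector occurs. The existence of $(p^*,0)\in\hat N_\Lambda(x)$ with $p^*\ne0$ is decided by $2k$ further programs. In each of them, we fix one coordinate of $p^*$ at $1$ or $-1$ and require $(p^*,0)$ to be a nonnegative combination of the active rows of $\Lambda_i$ for every $i\in\mathbb I(x)$. Thus a sign vector is a certificate for $D\ne\{0\}$ that can be checked in polynomial time.

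At most $(2m+1)^{k+l}$ sign vectors occur. They can be listed by adding the forms one at a time and testing the three extensions of each sign vector found so far. This gives the stated running time.

If $N=1$, then $D=\Pi_1^*$, and only the zero sign vector has to be tested. ■

## 3.2 Few Cones

When $N$ is fixed, a single vector can be tested efficiently.

**Lemma 3.2** *For a rational vector $v$, counted as part of the input, the relation $v\in N_\Lambda(0)$ can be decided in time $L^{O(N)}$.*

**Proof.** Compute $J:=\{j\mid v\notin\Lambda_j^*\}$. By (1), we have $v\in N_\Lambda(0)$ if and only if, for some $i\notin J$, there is a point of $\Lambda_i\cap v^\perp$ outside all $\Lambda_j$, $j\in J$. Choose $i$ and, for each $j\in J$, one inequality of $\Lambda_j$ to be violated. There are at most $N(m+1)^{N-1}$ choices, and each leads to a linear program. ■

The next lemma identifies a finite set of vectors that it suffices to test. It rests on the connection between the Aubin property and local solvability, which was studied for polyhedral multifunctions by Gowda and Sznajder [10].

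**Lemma 3.3** *For each $i$, let $C_i$ be a finite, possibly empty, set of nonzero vectors generating $\Pi_i^*$. If $D\ne\{0\}$, then $D$ contains an element of $C:=C_1\cup\dots\cup C_N$.*

**Proof.** Let $x=(p,y)$ contribute a vector $p^*\ne0$ to (2), and put $\mathbb I:=\mathbb I(x)$. We claim that there are points $p'\in\bigcup_{i\in\mathbb I}\Pi_i$ arbitrarily close to $p$ for which some $c\in C$ satisfies

$$c\in\Pi_i^*\cap(p')^\perp\qquad\text{for all }i\in\mathbb I\text{ with }p'\in\Pi_i.\tag{3}$$

Note that $\Pi_i$ is described by the inequalities $\langle c,\cdot\rangle\le0$, $c\in C_i$. If $\dim\Pi_i<k$, then one of these forms vanishes on $\Pi_i$.

Assume first that some $\Pi_i$, $i\in\mathbb I$, has dimension $k$. Let $\Pi$ be the union of all such cones. Every ball around $p$ contains interior points of $\Pi$. It also contains points outside $\Pi$, because $\langle p^*,\cdot\rangle\le0$ on $\Pi$ and $\langle p^*,p\rangle=0$.

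Join a point of the first kind to one of the second by a segment in the ball. After a small perturbation, its endpoints lie on none of the hyperplanes $c^\perp$, $c\in C$, and it avoids the intersection of any two distinct ones. Let $p'$ be the last point of the segment that belongs to $\Pi$. It lies on exactly one of these hyperplanes, say $H$.

Consider $i\in\mathbb I$ with $p'\in\Pi_i$. If $\dim\Pi_i<k$, then $\Pi_i\subseteq H$. If $\dim\Pi_i=k$, then the segment leaves $\Pi_i$ at $p'$. Hence $C_i$ contains a normal of $H$ that is positive on the rest of the segment. The second case occurs at least once, and the normals obtained in this way are positive multiples of each other. Any of them satisfies (3).

Assume now that all $\Pi_i$, $i\in\mathbb I$, have dimension less than $k$, and let $\Pi_j$ be one of largest dimension. Choose $p'\in\Pi_j$ near $p$ outside every subspace $\operatorname{span}\Pi_i$ that does not contain $\Pi_j$. Then all cones $\Pi_i$, $i\in\mathbb I$, containing $p'$ have the same span as $\Pi_j$. A vector $c\in C_j$ vanishing on this span satisfies (3). The claim is proved.

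Choose $j\in\mathbb I$ with $p'\in\Pi_j$. By Hoffman's error bound [13], there is $x'=(p',y')\in\Lambda_j$ with $\|y'-y\|\le\kappa\|p'-p\|$, where $\kappa$ depends only on the data. For $p'$ close to $p$ we therefore have $\mathbb I(x')\subseteq\mathbb I$. Now (2) and (3) give $c\in D$. ■

**Proposition 3.4** *AUBIN can be solved in time $L^{O(N+l)}$. If $k\le2$, it can be solved in time $L^{O(N)}$.*

**Proof.** By Lemmas 3.2 and 3.3, it is enough to compute generators of

$$\Pi_i^*=\{(A^i)^T\lambda\mid\lambda\ge0,\ (B^i)^T\lambda=0\}$$

and to test $(c,0)\in N_\Lambda(0)$ for each nonzero generator $c$.

An extremal ray of the cone $\{\lambda\ge0\mid(B^i)^T\lambda=0\}$ has at most $l+1$ nonzero coordinates and is determined by its support. Inspecting these supports yields $L^{O(l)}$ generators, each of polynomial length. This proves the first assertion.

If $k=2$, intersect $\Pi_i^*$ with the four sides of the square $[-1,1]^2$. The endpoints of these intersections generate $\Pi_i^*$. There are at most eight of them, and they can be found by linear programming. If $k=1$, only the vectors $\pm1$ have to be tested. ■

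## 3.3 Two Neighbouring Properties

We say that $\Gamma$ is *Lipschitz lower semicontinuous* at $(\bar p,\bar y)$ if $d(\bar y,\Gamma(p))\le\kappa\|p-\bar p\|$ for some $\kappa$ and all $p$ near $\bar p$. It has a *single-valued Lipschitz localization* if its graph coincides, near $(\bar p,\bar y)$, with that of a Lipschitz function defined on a neighbourhood of $\bar p$. The second property implies the Aubin property, which in turn implies the first.

**Proposition 3.5** *Both properties can be decided in time $L^{O(k)}$, for arbitrary $N$ and $l$.*

**Proof.** By homogeneity and Hoffman's bound, Lipschitz lower semicontinuity at the origin is equivalent to

$$\Pi_1\cup\dots\cup\Pi_N=\mathbb R^k.\tag{4}$$

We decide (4) without computing the projections. Intersect the $N$ cones $\Pi_i$ and the $2k$ halfspaces $\{\pm p_a\ge1\}$ with the cube $[-2,2]^k$. Let $X$ be the union of these compact convex sets.

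The complement of $X$ in the sphere $\mathbb R^k\cup\{\infty\}$ consists of the exterior of the cube and, separated from it, the set $(-1,1)^k\setminus\bigcup_i\Pi_i$. Hence (4) holds if and only if this complement is connected. By Alexander duality [11, Theorem 3.44], this is equivalent to $\tilde H_{k-1}(X;\mathbb Q)=0$.

By the nerve theorem [3], $X$ is homotopy equivalent to the simplicial complex formed by the subfamilies of our $N+2k$ sets that have a common point. Its homology in degree $k-1$ depends only on subfamilies with at most $k+1$ members. Each of them is tested by one linear program, using a separate copy of $y$ for each projection. Gaussian elimination then computes the homology. The total time is $L^{O(k)}$.

A single-valued Lipschitz localization exists if and only if (4) holds and there are no points

$$(p,y)\in\Lambda_i,\qquad(p,y')\in\Lambda_j,\qquad y\ne y',$$

where $i=j$ is allowed. Necessity follows by scaling. Conversely, under these conditions $\Lambda$ is the graph of a function on $\mathbb R^k$ that is linear on each of the closed convex cones $\Pi_i$. Such a function is Lipschitz. The additional condition requires at most $2lN^2$ linear programs. ■

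# 4 The Case of Two Polyhedral Cones

For $k=3$, the projections in Lemma 3.3 can have exponentially many facets. We now show that this makes AUBIN intractable.

For $(t,\tau)\in\mathbb R^2$, put $y_0:=t$ and define

$$\varphi(t,\tau):=\min\Big\{\sum_{j=1}^r4^{-j}y_j\ \Big|\ y_j\ge|2y_{j-1}-\tau|\quad(j=1,\dots,r)\Big\}.\tag{5}$$

Each constraint is a pair of homogeneous linear inequalities.

**Lemma 4.1** *Problem (5) has a unique solution, given by*

$$y_j=|2y_{j-1}-\tau|\qquad(j=1,\dots,r).\tag{6}$$

**Proof.** Let $y^\circ$ be defined by (6), and let $y$ be feasible. Put

$$e_j:=y_j-|2y_{j-1}-\tau|\ge0,\qquad\delta_j:=y_j-y_j^\circ.$$

Then $\delta_0=0$ and $|\delta_j-e_j|\le2|\delta_{j-1}|$. Induction gives $|\delta_j|\le\sum_{i\le j}2^{j-i}e_i$, and therefore

$$\delta_j\ge e_j-\sum_{i<j}2^{j-i}e_i.$$

Summing with the weights $4^{-j}$, we obtain

$$\sum_{j=1}^r4^{-j}\delta_j\ \ge\ \sum_{i=1}^r4^{-i}e_i\Big(1-\sum_{h=1}^{r-i}2^{-h}\Big)\ =\ \sum_{i=1}^r4^{-i}2^{i-r}e_i.$$

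The right-hand side is positive unless all $e_i$ vanish, that is, unless $y=y^\circ$. ■

In particular, $\varphi$ is finite, convex and positively homogeneous. Recall that a *3-CNF formula* is a conjunction of clauses, each of which is a disjunction of at most three variables or negated variables. Deciding whether such a formula is satisfiable is NP-complete [5].

**Theorem 4.2** *From a 3-CNF formula $\Phi$ one can construct, in polynomial time, a convex polyhedral cone $\Lambda_1$ and a halfspace $\Lambda_2$ in $\mathbb R^3\times\mathbb R^l$ with the following property. For $\Lambda=\Lambda_1\cup\Lambda_2$, the cone $D$ consists of the origin and exactly one ray for each satisfying assignment of $\Phi$. Different assignments give different rays.*

*Consequently, AUBIN is coNP-complete for $N=2$ and $k=3$.*

**Proof.** Let $\beta_0,\dots,\beta_{n-1}$ be the variables of $\Phi$, and put $r:=3n$. The parameter is $p=(t,\tau,z)$, and the decision variables are $y_1,\dots,y_r$ and $d$. As before, $y_0$ stands for $t$.

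Represent the literal $\beta_i$ by the linear form $y_{3i}$, and its negation by $\tau-y_{3i}$. For a clause $K$, let $s_K$ be the sum of the forms representing its literals. Let $\mathcal L$ be the following list of linear forms:

$$t,\qquad\tau-t,\qquad4y_{3i+1}-3\tau\quad(0\le i<n),\qquad2s_K-\tau\quad(K\text{ a clause}).\tag{7}$$

Define $\Lambda_1$ by

$$y_j\ge|2y_{j-1}-\tau|\quad(1\le j\le r),\qquad z\ge\sum_{j=1}^r4^{-j}y_j,\qquad d\le\ell\quad(\ell\in\mathcal L),$$

and put $\Lambda_2:=\{d\le0\}$.

Clearly $\Pi_2=\mathbb R^3$. Since $d$ may be arbitrarily negative, we also have $\Pi_1=\operatorname{epi}\varphi$. A point of $\Lambda_1$ projects to the boundary of $\Pi_1$ exactly when $z=\varphi(t,\tau)$. By Lemma 4.1, its coordinates $y_j$ are then given by (6). We can choose $d>0$ if and only if all forms in (7) are positive at this solution. Call $(t,\tau)$ *admissible* in that case. Lemma 2.1 gives

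$$D=\{0\}\cup\bigcup_{(t,\tau)\text{ admissible}}\hat N_{\operatorname{epi}\varphi}\big(t,\tau,\varphi(t,\tau)\big).\tag{8}$$

An admissible pair satisfies $0<t<\tau$. By homogeneity we may take $\tau=1$.

First let $(t,1)$ be admissible. By (6), all $y_j$ lie in $[0,1]$. The inequality $y_{3i+1}>3/4$ implies

$$y_{3i}\in[0,\tfrac18)\cup(\tfrac78,1],\qquad y_{3i+2}=2y_{3i+1}-1>\tfrac12.\tag{9}$$

Declare $\beta_i$ true if $y_{3i}>7/8$, and false otherwise. The form representing a false literal is then smaller than $1/8$. Since $s_K>1/2$, every clause contains a true literal. Thus the assignment satisfies $\Phi$.

Conversely, let a satisfying assignment be given. Put $y_r:=1/2$ and define, for $i=n-1,\dots,0$,

$$y_{3i+2}:=\frac{1+y_{3i+3}}2,\qquad y_{3i+1}:=\frac{1+y_{3i+2}}2,\qquad y_{3i}:=\frac{1\pm y_{3i+1}}2.$$

Here the plus sign is taken exactly when $\beta_i$ is true. All these numbers lie in $(0,1)$, they satisfy (6) with $\tau=1$, and $y_{3i+1}>3/4$. Every true literal has value greater than $7/8$, so $s_K>1/2$ for every clause. Hence $(y_0,1)$ is admissible and produces the given assignment.

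It remains to identify the normal cones in (8). At an admissible point $(t,1)$, none of the numbers $2y_{j-1}-1$, $1\le j\le r$, vanishes, by (9) and $y_{3i+1}>3/4$. Let $\varepsilon_j$ be their signs. Then $\varepsilon_{3i+2}=\varepsilon_{3i+3}=1$, while $\varepsilon_{3i+1}$ records the value of $\beta_i$.

It follows from (6) that $\varphi$ is linear near $(t,1)$, with a gradient that depends only on the assignment. The normal cone in (8) is the ray generated by $(\nabla\varphi(t,1),-1)$. Moreover,

$$\frac{\partial\varphi}{\partial t}(t,1)=\sum_{j=1}^r2^{-j}\varepsilon_1\cdots\varepsilon_j.$$

Since $2^{-j}>\sum_{h=j+1}^r2^{-h}$, this number determines all the products $\varepsilon_1\cdots\varepsilon_j$, and hence all the signs. Different assignments therefore give different rays.

In particular, $D=\{0\}$ if and only if $\Phi$ is unsatisfiable. Membership in coNP was shown in Proposition 3.1. ■

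The result does not depend on the presence of large numbers. Introduce further decision variables with $w_r=0$ and $4w_{j-1}=y_j+w_j$, and replace the inequality for $z$ by $z\ge w_0$. The proof is unchanged, and all coefficients are now integers bounded by an absolute constant.

**Example 4.3** *Let $\Phi$ have $n$ variables and no clauses. Then $\Lambda$ is described by $O(n)$ inequalities, while the section $D$ of its normal cone by a three-dimensional subspace consists of $2^n$ different rays.*

Theorem 4.2 also has a consequence for optimality conditions. Consider the problem

$$\min\{\langle c,u\rangle\mid Mu\in\Lambda_1\cup\Lambda_2\}.\tag{10}$$

The origin is called *M-stationary* if $-c\in M^TN_\Lambda(0)$. This condition is necessary for optimality.

**Corollary 4.4** *Deciding whether the origin is M-stationary for (10) is NP-complete, even if $\Lambda_2$ is a halfspace. Whether it is a minimizer can be decided by two linear programs.*

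**Proof.** A sign vector is a certificate of M-stationarity, as in Proposition 3.1. For hardness, take the cones of Theorem 4.2 and put

$$u=(z,y_1,\dots,y_r,d),\qquad Mu=(0,0,u),\qquad\langle c,u\rangle=z.$$

M-stationarity then means that $D$ contains a vector with third coordinate $-1$. This holds exactly when $\Phi$ is satisfiable. For the last assertion, minimize over the two convex pieces separately. ■

# 5 Listing the Normal Cone

Algorithm 5.3 in [12] calculates the normal cone to a union of two cones as a list of finitely generated convex cones, from which redundant members are removed at the end. Such a list may be exponentially long. It is therefore natural to measure the running time against the shortest possible answer. Let $\nu(\Lambda)$ be the least number of convex polyhedral cones whose union is $N_\Lambda(0)$.

We use a theorem of Khachiyan, Boros, Borys, Elbassioni and Gurvich [15]: unless P = NP, the vertices of a rational, possibly unbounded, polyhedron $\{u\mid Au\le b\}$ cannot be listed in time polynomial in the input length and the number of vertices.

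**Proposition 5.1** *Suppose that, for every rational polyhedral cone $\Lambda_1$ and rational halfspace $\Lambda_2$, one can list generators of finitely many convex cones whose union is $N_\Lambda(0)$, in time polynomial in $L+\nu(\Lambda)$. Then P = NP.*

**Proof.** Let $Z=\{u\in\mathbb R^n\mid Au\le b\}$, $n\ge2$, have a nonempty vertex set $W$. Put

$$\Lambda_1:=\{(u,\tau)\mid Au\le\tau b,\ \tau\ge0\},\qquad\Lambda_2:=\{(u,\tau)\mid\tau\le0\}.$$

Points of $\Lambda_2$ contribute at most the ray $\mathbb R_+(0,1)$ to (1). Every other point of $\Lambda$ is a positive multiple of some $(u,1)$ with $u\in Z$. All inequalities active at $u$ are active at some vertex of $Z$. Hence $N_\Lambda(0)$ is the union of the cones

$$F_w:=\hat N_{\Lambda_1}(w,1)\qquad(w\in W)$$

and possibly one ray. In particular, $\nu(\Lambda)\le|W|+1$.

The active rows at a vertex have rank $n$, so $F_w$ spans the hyperplane $(w,1)^\perp$. Consider any finite list of convex cones with union $N_\Lambda(0)$. All its members have dimension at most $n$. A member of dimension $n$ is covered, apart from one ray, by the finitely many hyperplanes $(w,1)^\perp$, so it spans one of them. Conversely, each $F_w$ meets some member in a set of dimension $n$.

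Thus the spans of the $n$-dimensional members are exactly the hyperplanes $(w,1)^\perp$. Gaussian elimination recovers $W$ from the list. The assumed algorithm would therefore list $W$ in time polynomial in the input length and $|W|$. ■

# 6 The Case of $N$ Polyhedral Cones

We now allow $N$ to grow and examine the exponents in Section 3. The *Exponential Time Hypothesis* (ETH) asserts that, for some $\epsilon>0$, satisfiability of 3-CNF formulae with $n$ variables cannot be decided in time $O(2^{\epsilon n})$, see [14]. Under ETH, no algorithm decides whether a graph on $n$ vertices has a clique of size $r$ in time $f(r)n^{o(r)}$, for any computable function $f$ [4].

We encode each vertex of a clique by a point on a planar convex curve. This device is used for norm maximization in [16].

Let $G$ be a graph on $\{1,\dots,n\}$, and let $2\le r\le n$. For $x=(u,w,\tau)\in\mathbb R^r\times\mathbb R^r\times\mathbb R$, put

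$$h_{av}(x):=w_a-2vu_a+v^2\tau\qquad(1\le a\le r,\ 1\le v\le n).$$

Call $(a,v,b,v')$ *forbidden* if $a\ne b$ and the vertices $v,v'$ are equal or nonadjacent. Define the polyhedral cones

$$\begin{aligned}
Q&:=\{x\mid h_{av}(x)+h_{bv'}(x)\ge\tau\ \text{ for all forbidden }(a,v,b,v')\},\\
R_a&:=\{x\mid2h_{av}(x)\ge\tau\ \text{ for all }v\}\qquad(1\le a\le r).
\end{aligned}$$

**Lemma 6.1** *The graph $G$ has a clique of size $r$ if and only if $Q\not\subseteq R_1\cup\dots\cup R_r$.*

**Proof.** If $x\in Q$ lies in no $R_a$, choose $v_a$ with $2h_{av_a}(x)<\tau$. By the definition of $Q$, no quadruple $(a,v_a,b,v_b)$ is forbidden. So $v_1,\dots,v_r$ form a clique.

Conversely, given a clique, put

$$\tau=1,\qquad u_a=v_a,\qquad w_a=v_a^2.\tag{11}$$

Then $h_{av}(x)=(v-v_a)^2$, and hence $x\notin R_a$ for every $a$. For a forbidden quadruple, at least one of the integers $h_{av}(x)$ and $h_{bv'}(x)$ is positive. Thus $x\in Q$. ■

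**Proposition 6.2** *For each of the triples*

$$(N,k,l)=(r+1,\,1,\,2r+1),\qquad(r+1,\,2r+2,\,1),\qquad(2,\,r+2,\,r+1),$$

*one can construct in polynomial time an instance of AUBIN with these dimensions in which the Aubin property fails if and only if $G$ has a clique of size $r$.*

**Proof.** For the first triple, take a scalar parameter and the decision vector $x$. Put

$$\Lambda_1:=\{0\}\times Q,\qquad\Lambda_{a+1}:=\mathbb R\times R_a.$$

Then $\Pi_1=\{0\}$ and $\Pi_{a+1}=\mathbb R$. The assertion follows from Lemmas 2.1 and 6.1.

For the second triple, take the parameter $(p_0,x)$ and a scalar decision $y$. Put

$$\Lambda_1:=\{p_0=0,\ x\in Q,\ y=0\},\qquad\Lambda_{a+1}:=\{2h_{av}(x)+y\ge\tau\ \text{ for all }v\}.$$

Now $\Pi_1$ has empty interior, and every other projection is the whole parameter space. A point of $\Lambda_1$ belongs to $\Lambda_{a+1}$ exactly when $x\in R_a$. The same two lemmas apply.

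For the third triple, take the parameter $(u,\tau,z)$ and the decision vector $(w,d)$. Put $\Lambda_2:=\{d\le0\}$, and define $\Lambda_1$ by

$$h_{av}(x)\ge0\quad\text{for all }a,v,\qquad z\ge\sum_{a=1}^rw_a,$$

$$d\le h_{av}(x)+h_{bv'}(x)\quad\text{for all forbidden }(a,v,b,v').$$

Then $\Pi_2$ is the whole space, and

$$\Pi_1=\Big\{(u,\tau,z)\ \Big|\ z\ge\sum_{a=1}^r\max_v\,(2vu_a-v^2\tau)\Big\}.$$

If a point of $\Lambda_1$ projects to $\operatorname{bd}\Pi_1$, then for every $a$ there is $v_a$ with $h_{av_a}(x)=0$. If also $d>0$, these vertices form a clique. Conversely, a clique yields such a point through (11), with $z=\sum_aw_a$ and $d=1$. Lemma 2.1 completes the proof. ■

We can now state the full classification.

**Theorem 6.3** *Fix $N_0,k_0,l_0\in\{1,2,\dots\}\cup\{\infty\}$, and restrict AUBIN to instances with $N\le N_0$, $k\le k_0$ and $l\le l_0$. The restricted problem is solvable in polynomial time in each of the following cases:*

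1. *$N_0=1$;*
2. *$N_0<\infty$ and $k_0\le2$;*
3. *$N_0<\infty$ and $l_0<\infty$;*
4. *$k_0<\infty$ and $l_0<\infty$.*

*In every other case it is coNP-complete.*

*Cases 2, 3 and 4 admit the running times $L^{O(N)}$, $L^{O(N+l)}$ and $L^{O(k+l)}$, respectively. Under ETH, these cannot be replaced by*

$$f(N)L^{o(N)},\qquad f(N+l)L^{o(N+l)},\qquad f(k+l)L^{o(k+l)}$$

*for any computable function $f$.*

**Proof.** The algorithms and membership in coNP are given by Propositions 3.1 and 3.4.

Suppose that none of the four cases holds. If $l_0<\infty$, then $N_0=k_0=\infty$. The second construction of Proposition 6.2 gives coNP-hardness, since the clique problem is NP-complete. If $l_0=N_0=\infty$, the first construction applies. The only remaining possibility is

$$l_0=\infty,\qquad2\le N_0<\infty,\qquad k_0\ge3,$$

which is covered by Theorem 4.2.

In the first construction of Proposition 6.2 we have $k=1$, both $N$ and $l$ are linear in $r$, and $L$ is bounded by a polynomial in $n$ of fixed degree. Any of the three improved running times would therefore decide the clique problem in time $g(r)n^{o(r)}$ with $g$ computable. This contradicts ETH. ■

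The other two constructions show that each summand in the exponents is needed. Under ETH, the linear dependence on $N$ and on $k$ persists when $l=1$. The linear dependence on $l$ persists when $N=2$, and by the first construction also when $k=1$.

# 7 An Application

The last section of [12] considers the probabilistic constraint

$$\Gamma(p)=\{y\mid\mathbb P(Ty\ge\xi+p\mathbf1)\ge\alpha\},\tag{12}$$

where $\xi$ has a discrete distribution and the scalar $p$ is a safety buffer. It is shown there that the Aubin property always holds if $T$ is surjective. For general $T$, the question is reduced to a normal cone calculation. We determine its complexity, and also that of the variant

$$\Gamma(p)=\{y\mid\mathbb P(Ty\ge\xi+Hp)\ge\alpha\},\qquad p\in\mathbb R^k.\tag{13}$$

All data are rational, and the distribution is given by a finite list of scenarios with their probabilities.

**Proposition 7.1**

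1. *For every fixed rational $\alpha\in(0,1)$, deciding the Aubin property of (12) is coNP-hard.*
2. *For a bounded number of scenarios and $k\le2$, the Aubin property of (13) can be decided in polynomial time.*
3. *For $k=3$, deciding the Aubin property of (13) is coNP-complete already for two equally likely scenarios and $\alpha=1/2$.*

**Proof.** With $S$ scenarios, the graph of (13) is a union of at most $2^S$ convex polyhedra, one for each set of scenarios of probability at least $\alpha$. Assertion 2 follows from Proposition 3.4, and membership in coNP in assertion 3 follows from Proposition 3.1.

For the hardness statements, suppose that the rows of a system $Ty\ge Hp$ are divided into groups, and that group $i$ describes a cone $\Lambda_i$. Let the scenario $\xi^i$ have entries $0$ in group $i$ and $-1$ elsewhere. Near the origin, the system $Ty\ge\xi^i+Hp$ describes exactly $\Lambda_i$. Applying this to the two cones of Theorem 4.2 proves assertion 3.

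For assertion 1, use the notation of Section 6 and the decision vector $y=(x,\eta)$. Let $\Lambda_1$ be given by

$$\eta\ge p,\qquad-\eta\ge p,\qquad h_{av}(x)+h_{bv'}(x)-\tau\ge p\quad\text{for all forbidden }(a,v,b,v'),$$

and let $\Lambda_{a+1}$ be given by $2h_{av}(x)-\tau\ge p$ for all $v$. Every inequality has the form required in (12).

Here $\Pi_1=(-\infty,0]$ and $\Pi_{a+1}=\mathbb R$. The points of $\Lambda_1$ with $p=0$ are those with $\eta=0$ and $x\in Q$. By Lemmas 2.1 and 6.1, the Aubin property fails for this union exactly when $G$ has a clique of size $r$.

It remains to choose the probabilities. Adding vertices adjacent to all others, and increasing $r$ accordingly, we may assume that $\epsilon:=(1-\alpha)/r<\alpha$. Give each of $\xi^1,\dots,\xi^{r+1}$ probability $\epsilon$, and give the additional scenario $-\mathbf1$ probability $\alpha-\epsilon$. These probabilities sum to one.

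Near the origin, the additional scenario is always satisfied. Hence (12) holds there if and only if at least one of the other scenarios is satisfied. The graph of (12) therefore coincides locally with $\Lambda_1\cup\dots\cup\Lambda_{r+1}$. ■
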